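# ON RECOVERING A GENERIC STOCHASTIC FEASIBILITY PROBLEM FROM ITS MEAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging methods for stochastic feasibility problems replace a measurable family of nonexpansive self-mappings of a closed convex set $K$ with its mean. We ask how much of the family is lost in this step. Let $K$ have nonempty interior in a separable Banach space. We impose a connectivity condition on the extreme points of the dual ball, which holds in smooth spaces of dimension at least two and in $L^1$ spaces of dimension at least three. We then show that, for a generic uniformly bounded family, every family with the same mean is, in distribution and up to translations, a conditional expectation of it. Hence, on a residual set of families, the mean determines the distribution of the family modulo translations. In a finite-dimensional space this is true for all probability measures if and only if the space has dimension at least two and is not the $\ell_\infty$-sum of two nonzero subspaces.

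**Keywords.** Baire category; Choquet order; Extreme point; Nonexpansive mapping; Stochastic feasibility problem.

## 1. Introduction and background

Throughout the paper, $X\neq\{0\}$ is a real separable Banach space, $K\subset X$ is a closed convex set, $x_0$ is an interior point of $K$, and $(\Omega,\mathscr A,\mu)$ is a probability space. The set $K$ need not be bounded. Let $\mathscr N$ be the set of bounded nonexpansive mappings $A:K\to K$, with the metric of uniform convergence.

A *family* is a mapping $T:\Omega\to\mathscr N$ such that $\omega\mapsto T(\omega)x$ is measurable for each $x\in K$ and $\sup_{\omega,x}\|T(\omega)x\|<\infty$. The set $\mathscr N_\Omega$ of all families is complete in the metric
$$d(T,S):=\sup\{\|T(\omega)x-S(\omega)x\|:\ \omega\in\Omega,\ x\in K\},$$
which defines the *strong topology*. The *mean* $\widetilde T\in\mathscr N$ of a family $T$ is given by $\widetilde Tx:=\int_\Omega T(\omega)x\,d\mu(\omega)$.

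The stochastic feasibility problem asks for an *almost common fixed point* of $T$, that is, a point fixed by $T(\omega)$ for almost every $\omega$. We write $\mathscr N_\Omega^{(x_0)}$ for the closed set of families for which $x_0$ is such a point. Gabour, Reich and Zaslavski [7] proved, for bounded $K$, that the iterates of the mean of a generic family converge. Barshad, Reich and Zaslavski [4] removed the boundedness assumption.

Both this method and the pseudo-metric which defines the weak topology in [4] depend on $T$ only through $\widetilde T$. This suggests the following question.

*What does the mean of a generic family reveal about the family?*

Translations may be lost. Adding a bounded centered random vector to $T$ does not change the mean, provided the values stay in $K$. One might expect much more to be lost, since a whole distribution of mappings is replaced with a single mapping. We show that in many spaces this expectation is generically false.

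For $A\in\mathscr N$, set $A^\circ:=A-Ax_0$. Let $\mathscr P$ be the Polish space of nonexpansive mappings $K\to X$ which vanish at $x_0$, with the topology of pointwise convergence. Let $\Lambda_T$ be the distribution of $T(\omega)^\circ$ in $\mathscr P$.

Let $S$ be another family, possibly on another probability space. We say that $T$ *dominates* $S$ if there are random elements $\xi,\zeta$ of $\mathscr P$, defined on one probability space and with distributions $\Lambda_S,\Lambda_T$, respectively, such that for each $x\in K$,
$$\xi x=\mathbb E(\zeta x\mid\xi)\quad\text{almost surely}.$$
Thus $S$ arises from $T$ by partial averaging and translation.

Let $\mathscr E$ be the norm closure of the set of extreme points of the unit ball of $X^*$. We call $X$ *linked* if $\dim X\ge2$ and, whenever $\mathscr E$ is split into two nonempty parts, their linear spans have a nonzero common element. The last condition says that some *circuit*, that is, some minimal linearly dependent subset of $\mathscr E$, meets both parts. This is Whitney's notion of connectivity [10].

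**Proposition 1.1.** *A finite-dimensional space is linked if and only if it has dimension at least two and is not the $\ell_\infty$-sum of two nonzero subspaces. Smooth spaces of dimension at least two and separable $L^1$ spaces of dimension at least three are linked.*

*Proof.* In finite dimensions the dual ball is the convex hull of $\mathscr E$. A splitting of $\mathscr E$ with independent spans therefore represents $X^*$ as an $\ell_1$-sum, and $X$ as an $\ell_\infty$-sum. Conversely, the extreme points of the ball of an $\ell_1$-sum lie in the summands.

If $X$ is smooth, then the norm-attaining unit functionals are extreme, so $\mathscr E$ is the dual sphere by the Bishop–Phelps theorem. A vector space is not the union of two proper subspaces, so $X$ is linked.

If $X=L^1$, then $\mathscr E$ consists of the functions with values $\pm1$. Given $\phi,\psi\in\mathscr E$, choose a partition into three non-null sets on each of which $\phi\psi$ is constant. The four functions $\phi\cdot(1,\pm1,\pm1)$ form a circuit. After a change of sign, if necessary, it contains $\phi$ and $\psi$, unless $\psi=-\phi$. In that case $\{\phi,\psi\}$ is itself a circuit. □

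The closest earlier results known to us concern a single generic mapping. Bargetz, Dymond and Pirk [3, Theorem 1.2] showed, for bounded $K$ in any normed space, that the mappings which can occur in a convex decomposition of a generic $A\in\mathscr N$ form a $\sigma$-upper porous set. Under our assumptions, the case $m=1$ of Corollary 2.3 below shows that all these mappings are translates of $A$. Kirchheim, Spadaro and Székelyhidi [8] proved that a generic nonexpansive mapping of Euclidean space preserves the lengths of curves, and such a mapping is extreme up to translations.

Extremality of the members of a family does not, however, imply that its mean has no other decompositions into extreme mappings. Our conclusion is a uniqueness statement of the kind studied in Choquet theory under the name of point simpliciality [1]. We know of no earlier result of this type for means of two or more generic nonexpansive mappings.

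Several of our tools have predecessors. Local flattening of nonexpansive mappings is used in [2, 5]. Sawtooth perturbations are standard in convex integration; see [8]. Chains with small total slack come from Farmer's description of the extreme real Lipschitz functions [6]. The main new ingredient is Lemma 3.7, which builds into a small perturbation of a family a finite network that evaluates a prescribed convex function.

## 2. Statements of the main results

We state our results here and prove them in Section 4. All topological notions in $\mathscr N_\Omega$ refer to the strong topology.

**Theorem 2.1.** *Assume that $X$ is linked. Then there is a set $\mathscr F\subset\mathscr N_\Omega$, which is a countable intersection of open and dense sets, such that each $T\in\mathscr F$ has the following properties:*

(1) *$T$ dominates every family $S$, on any probability space, for which $\widetilde S=\widetilde T$.*

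(2) *If $S\in\mathscr F$ and $\widetilde S=\widetilde T$, then $\Lambda_S=\Lambda_T$.*

For problems with a prescribed solution, the translations disappear.

**Theorem 2.2.** *Assume that $X$ is linked. The set $\mathscr F$ in Theorem 2.1 can be chosen so that $\mathscr F\cap\mathscr N_\Omega^{(x_0)}$ is a countable intersection of open and dense subsets of $\mathscr N_\Omega^{(x_0)}$. Two families in this intersection which have the same mean are identically distributed random mappings.*

**Corollary 2.3.** *Assume that $X$ is linked, and let $\mu_1,\dots,\mu_m$ be positive numbers with sum one. Then a generic $(T_1,\dots,T_m)\in\mathscr N^m$ has the following property. If*
$$\sum_{j=1}^m\mu_jT_j=\sum_{l=1}^n\nu_lB_l,$$
*where $B_l\in\mathscr N$, $\nu_l>0$ and $\sum_l\nu_l=1$, then each $B_l$ differs by a constant vector from a convex combination of $T_1,\dots,T_m$.*

In finite dimensions our geometric assumption cannot be weakened.

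**Theorem 2.4.** *If $X$ is finite-dimensional, then the following assertions are equivalent:*

(a) *$\dim X\ge2$ and $X$ is not the $\ell_\infty$-sum of two nonzero subspaces.*

(b) *The conclusion of Theorem 2.1 holds for every probability space.*

(c) *There is a residual subset of $\mathscr N\times\mathscr N$ on which the sum $A+B$ determines the unordered pair $\{A^\circ,B^\circ\}$.*

For example, these assertions hold in the Euclidean plane and in $\ell_1^3$. They fail in $\mathbb R$, in $\ell_1^2$ and in every $\ell_\infty^n$.

## 3. Auxiliary results

In this section $\dim X\geq 2$. Let $\mathscr V$ be the space of bounded measurable functions $\Omega\to X$ with the supremum norm. Equalities between functions on $\Omega$ are understood to hold everywhere. We also regard a family $T$ as a mapping $K\to\mathscr V$, where $(Tx)(\omega)=T(\omega)x$.

A family is *strict*, with constant $\gamma>0$, if $\operatorname{Lip}T\le1-\gamma$ and the ball of radius $\gamma$ about each point $T(\omega)x$ lies in $K$. The families $(1-t)T+tx_0$, $0<t<1$, are strict, so strict families are dense.

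An *affine test* is a function on $\mathscr N$ of the form
$$g(B)=c+\sum_{j=1}^n\psi_j(Bq_j-Bp_j),\qquad c\in\mathbb R,\ \psi_j\in X^*,\ p_j,q_j\in K.$$
It satisfies $\int g(T(\omega))\,d\mu=g(\widetilde T)$. A test $c+t\phi(Bq-Bp)$ with $t\in\mathbb R$, $\phi\in\mathscr E$ and $p\ne q$ is called *elementary*, and is said to be *carried* by the segment $[p,q]$. A *convex test* is the maximum of finitely many affine tests whose functionals belong to $\operatorname{span}\mathscr E$. Tests are Lipschitz on $\mathscr N$ and invariant under translations. A test changes arbitrarily little, uniformly on $\mathscr N$, when its points and functionals are moved slightly.

Given a convex test $f$, we shall perturb a family so that some affine majorant of $f$ almost touches $f$ along it. Lemma 3.4 does this for the absolute value of an elementary test, and Lemma 3.7 reduces the general case to that one.

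### 3.1. Perturbations near a segment

For a segment $\sigma=[p,q]$, possibly a point, choose $\ell_\sigma\in X^*$ of norm one with $\ell_\sigma(q-p)=\|q-p\|$. Let $\pi_\sigma x$ be the point of $\sigma$ at which $\ell_\sigma$ is closest to $\ell_\sigma(x)$. Then $\pi_\sigma$ is a nonexpansive retraction onto $\sigma$, and $\|x-\pi_\sigma x\|\le2\operatorname{dist}(x,\sigma)$.

If $p\neq q$ and $0<\rho<1$, a *zigzag of rate $\rho$* is a polygonal arc from $p$ to $q$ along which $\ell_\sigma$ increases at the constant rate $\rho$ with respect to arc length. Its length is $\|q-p\|/\rho$. Such arcs exist in each plane containing $\sigma$, arbitrarily close to $\sigma$. Indeed, $\rho(q-p)/\|q-p\|$ is a convex combination of two unit vectors parallel to this plane at which $\ell_\sigma=\rho$, and it suffices to alternate rapidly between these two directions.

**Lemma 3.1.** *Let $\sigma\subset K$ be a segment and let $\eta,r>0$. There is a mapping $R:K\to K$ such that $\operatorname{Lip}R\le1+\eta$, $Rx\in[x,\pi_\sigma x]$ for all $x$, $R=\pi_\sigma$ near $\sigma$, and $Rx=x$ if $\operatorname{dist}(x,\sigma)\ge r$.*

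*Proof.* Write $\pi=\pi_\sigma$ and $t_x=\operatorname{dist}(x,\sigma)$. Set
$$\theta_x:=\min\{1,\max\{0,1+\tfrac\eta2\log(t_x/r)\}\},\qquad Rx:=\pi x+\theta_x(x-\pi x),$$
with $\theta_x=0$ on $\sigma$. We have
$$Rx-Ry=(1-\theta_y)(\pi x-\pi y)+\theta_y(x-y)+(\theta_x-\theta_y)(x-\pi x).$$
Assume that $t_x\le t_y$. The last term vanishes if $t_x=0$. Otherwise its norm is at most $\eta t_x\log(t_y/t_x)\le\eta\|x-y\|$. The other assertions are immediate. □

**Lemma 3.2.** *Let $T$ be strict, let $\sigma\subset K$ be a segment and let $\varepsilon>0$. Suppose that mappings $\beta_n:\sigma\to\mathscr V$ converge uniformly to $T|_\sigma$ and that $\sup_n\operatorname{Lip}\beta_n<1$. Then for all large $n$ there is a strict family $T'$ such that $d(T,T')<\varepsilon$, $T'=\beta_n\pi_\sigma$ near $\sigma$, and $T'=T$ outside the $\varepsilon$-neighborhood of $\sigma$. Moreover, $T'x=Tx$ whenever $T$ is constant on $[x,\pi_\sigma x]$ and $\beta_n\pi_\sigma x=T\pi_\sigma x$.*

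*Proof.* Take $R$ from Lemma 3.1 with $r<\varepsilon/4$ and $\operatorname{Lip}(TR)<1$. Let $U$ be an open neighborhood of $\sigma$ in $K$, contained in its $r$-neighborhood, on which $R=\pi_\sigma$. Let $\chi:K\to[0,1]$ be Lipschitz, supported in $U$ and equal to one near $\sigma$. Set
$$T':=TR+\chi\cdot(\beta_n-T)\pi_\sigma .$$
Off the support of $\chi$ we have $T'=TR$. On $U$ we have $T'=(1-\chi)T\pi_\sigma+\chi\beta_n\pi_\sigma$, with Lipschitz constant at most
$$\max\{\operatorname{Lip}T,\operatorname{Lip}\beta_n\}+\operatorname{Lip}\chi\cdot\sup_\sigma\|\beta_n-T\|.$$
Since $K$ is convex, these local bounds give a global one. Hence $T'$ is strict for large $n$. The remaining assertions follow from its definition. □

### 3.2. Majorants of elementary tests

**Lemma 3.3.** *Let $\phi$ be an extreme point of the unit ball of $X^*$, and let $u\in X$ and $c\in\mathbb R$. For $L\ge\|u\|+|c|$, set $L_\pm:=L\pm c/2$ and*
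$$k_L(u):=\inf\{2L-\phi v_++\phi v_-:\ v_++v_-=u,\ \|v_\pm\|\le L_\pm\}.$$
*Then $0\le k_L(u)\le5\|u\|+|c|$ and $\limsup_{L\to\infty}k_L(u)\le|\phi u-c|$.*

*Proof.* The lower bound is clear. Put $\delta(x):=\|x\|-\phi x\geq0$. For $w\in X$, let
$$\Delta:=\delta(w)+\delta(w-u),\qquad \alpha:=L_+-\|w\|,\qquad\alpha':=L_--\|w-u\|.$$
Suppose that $t:=\min\{\alpha,\alpha'\}\ge0$. Taking $v_+=w+te$ and $v_-=u-w-te$, where $\|e\|=1$ and $\phi e\to1$, we get
$$k_L(u)\le\alpha+\alpha'+\Delta-2t=|\alpha-\alpha'|+\Delta\le|\phi u-c|+2\Delta .$$
The choice $w=0$ gives the uniform upper bound.

For each fixed $w$ we have $t\ge0$ when $L$ is large. It remains to show that
$$m(u):=\inf_{w\in X}\big(\delta(w)+\delta(w-u)\big)$$
vanishes. The function $m$ is a seminorm and $m\le\delta$. If $m\ne0$, the Hahn–Banach theorem yields a nonzero linear functional $\psi$ with $|\psi|\le\delta$. Then $\|\phi\pm\psi\|\le1$, which contradicts the extremality of $\phi$. □

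**Lemma 3.4.** *Let $D$ be an elementary test carried by $\sigma=[p,q]\subset\operatorname{int}K$, let $T$ be a strict family which is affine on $\sigma$, and let $\varepsilon>0$. Then there are a strict family $T'$ and an affine test $g\ge|D|$ such that $d(T,T')<\varepsilon$, $T'=T$ outside the $\varepsilon$-neighborhood of $\sigma$, and*
$$g(\widetilde{T'})<\int_\Omega|D(T(\omega))|\,d\mu+\varepsilon .$$

*Proof.* By scaling and approximation we may assume that $D(B)=\phi(Bq-Bp)-c$ with $\phi$ extreme. Let $u:=Tq-Tp\in\mathscr V$ and $0<\eta<\varepsilon/10$.

Choose a countably valued $u'\in\mathscr V$ with $\|u-u'\|\le\eta$. By Lemma 3.3 and Fatou's lemma, for a large integer $L_0>\|q-p\|+\|u'\|+|c|$ we have
$$\int k_{L_0}(u')\,d\mu\le\int|\phi u'-c|\,d\mu+\eta.$$
For each value of $u'$, choose a pair $v_\pm$ which realizes the infimum within $\eta$. Add $u-u'$ to $v_+$ and put $L:=L_0+2\eta$. We obtain $v_\pm\in\mathscr V$ such that
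$$v_++v_-=u,\qquad\|v_\pm\|<L_\pm,\qquad\int(2L-\phi v_++\phi v_-)\,d\mu\le\int|\phi u-c|\,d\mu+8\eta.\tag{3.1}$$

By Lemma 3.2 with $\beta_n=T|_\sigma$, we may assume that $T=T\pi_\sigma$ near $\sigma$. Take a zigzag of length $2L$ sufficiently close to $\sigma$. Along it $T$ has the constant velocity $u/(2L)$. Remove pieces of total length $\theta\le\eta$ around its vertices, so that finitely many disjoint closed segments remain.

Divide each of these segments into $n$ equal parts, and divide each part into two pieces in the ratio $L_+:L_-$. Let $\beta_n$ agree with $T$ at the ends of the parts, and have velocity $v_+/L_+$ on the first pieces and $v_-/L_-$ on the second ones. This is consistent because $v_++v_-=u$. By (3.1), Lemma 3.2 applies to each segment in turn. It gives a family $T'$ which coincides with some $\beta_n$ on each segment and satisfies the required closeness conditions.

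Let $p=p_0,\dots,p_M=q$ list all the vertices and division points in order, and let $h_i:=\|p_i-p_{i-1}\|$. Put $s_i=1$ on the first pieces, $s_i=-1$ on the second pieces, and $s_i=0$ on the removed ones. Define
$$g(B):=\theta+\sum_{i=1}^M\big(h_i-s_i\phi(Bp_i-Bp_{i-1})\big).$$
For $B\in\mathscr N$, the $i$-th summand is at least $|\phi(Bp_i-Bp_{i-1})-s_ih_i|$. The sum $\sum_is_ih_i=c(1-\theta/(2L))$ differs from $c$ by at most $\theta$. Therefore $g\ge|D|$. Finally,
$$g(T'(\omega))=2\theta+\Big(1-\frac\theta{2L}\Big)\big(2L-\phi v_+(\omega)+\phi v_-(\omega)\big),$$
and the result follows from (3.1). □

### 3.3. Reduction to elementary tests

We first connect finitely many points by a region in which the family varies as slowly as we please. It is essential that $\gamma$ and the $a_l$ below do not depend on $\kappa$. We give $\mathbb R^J$ the maximum norm, denote its standard basis by $e_1,\dots,e_J$, and write $n\cdot a:=\sum_ln_la_l$.

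**Lemma 3.5.** *Let $T$ be strict and let $\varepsilon>0$. Let $V\subset X$ be a subspace with $2\le\dim V<\infty$, and let $x_1,\dots,x_k\in V\cap\operatorname{int}K$, $k\geq2$, be distinct. Then there are $\gamma>0$ and $a_1,\dots,a_J\in\mathscr V$, $J\ge k$, such that for each $\kappa>0$ there exist:*

- *a family $T_1$, strict with constant $\gamma$, with $d(T,T_1)<\varepsilon$;*
- *a compact connected set $\Gamma\subset V\cap\operatorname{int}K$ containing $x_1,\dots,x_k$;*
- *a locally $\kappa$-Lipschitz mapping $\lambda$ of a neighborhood of $\Gamma$ into $\mathbb R^J$, such that $T_1x=\lambda(x)\cdot a$ on this neighborhood and $\lambda=e_j$ near $x_j$ for $j\le k$.*

*Proof.* Order the points $x_j$ by a linear functional which separates them, and join them by a simple polygonal arc $P$. By Lemma 3.2, we may assume that $T$ is constant on an open ball about each vertex. Shorten each edge slightly, keeping its ends in these balls. Apply Lemma 3.2 to piecewise affine interpolants of $T$ on the shortened edges, using neighborhoods which miss the other edges. By the last assertion of that lemma, $T$ does not change on the rest of $P$.

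Thus, after subdividing $P$, we may assume that $T$ is affine on each edge. Let $x_1,\dots,x_J$ be all the vertices and put $a_l:=Tx_l$. On $P$ we have $T=\lambda_0\cdot a$, where $\lambda_0$ is affine on each edge and $\lambda_0(x_l)=e_l$.

Next let $\Gamma\subset K$ be any finite union of segments, called its edges, which meet only at endpoints. We claim that for each $\eta>0$ there is a mapping $R_\Gamma:K\to K$ with $\operatorname{Lip}R_\Gamma\le1+\eta$ and $\sup_x\|R_\Gamma x-x\|\le\eta$ such that, for each vertex $p$ and each edge $\sigma$,
$$R_\Gamma=p\ \text{ near }p,\qquad R_\Gamma(\sigma)\subset\sigma,\qquad R_\Gamma=R_\Gamma\pi_\sigma\ \text{ near }\sigma.\tag{3.2}$$

To see this, let $R'$ be the composition of the mappings from Lemma 3.1 for the vertices, acting in disjoint balls which meet only the incident edges. Shorten each edge $\sigma$ to a segment $\sigma'$ whose ends lie in open balls, centered at the vertices, on which $R'$ is constant. Take $\ell_{\sigma'}=\ell_\sigma$. Let $R''$ be the composition of the mappings from Lemma 3.1 for the segments $\sigma'$, acting in disjoint neighborhoods which miss the other edges. Put $R_\Gamma:=R'R''$. Near a relatively interior point of $\sigma'$ we have $R_\Gamma=R'\pi_\sigma$. Near any other point of $\sigma$, the mapping $R_\Gamma$ is constant and equal to the adjacent vertex. The claim follows if the parameters in Lemma 3.1 are small enough.

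Fix a small $\eta$ and the corresponding $R_P$. For each edge $\sigma$ of $P$, choose a zigzag of rate $\rho$ in $V\cap\operatorname{int}K$, inside the neighborhood where $R_P=R_P\pi_\sigma$. Let $\Gamma$ be the union of these zigzags, subdivided so that its edges meet only at endpoints. Set
$$T_1:=TR_PR_\Gamma,\qquad\lambda:=\lambda_0R_PR_\Gamma .$$
If $\eta$ is small, then $T_1$ is close to $T$ and strict with a constant independent of $\rho$. Let $\tau$ be an edge of $\Gamma$ lying in the zigzag of $\sigma$. By (3.2), near $\tau$ we have
$$R_PR_\Gamma=R_P\,(\pi_\sigma|_\tau)\,R_\Gamma\pi_\tau .$$
This mapping takes values in $\sigma$ and is $(1+\eta)^2\rho$-Lipschitz. Also, $R_PR_\Gamma=x_j$ near $x_j$. It remains to choose $\rho$ small enough. □

Let $Q\subset\mathscr V$ and $\Phi\subset\mathscr E$. A mapping $W:Q\to X$ is *$\Phi$-compatible* if $\phi(Wb)=\phi(Wb')$ whenever $\phi\in\Phi$, $b,b'\in Q$ and $\phi b=\phi b'$. In a linked space, such equalities enforce linear relations.

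**Lemma 3.6.** *Assume that $X$ is linked and fix $\phi_0\in\mathscr E$. There is a dense additive subgroup $H$ of $\operatorname{span}\mathscr E$ which contains $\phi_0$ and has the following property. If $\psi_i\in H$, $b_i\in\mathscr V$ and $\sum_{i=1}^n\psi_ib_i=0$, then there are finite sets $\Phi\subset\mathscr E$ and $Q\subset\mathscr V$, with $0,b_1,\dots,b_n\in Q$, such that*
$$\sum_{i=1}^n\psi_i(Wb_i-W0)=0$$
*for each $\Phi$-compatible $W:Q\to X$.*

*Proof.* We work with linear functionals on the vector space of all mappings $W:\mathscr V\to X$. Let $I$ be the span of the functionals $W\mapsto\phi(Wb-Wb')$, where $\phi\in\mathscr E$ and $\phi b=\phi b'$. Let $[\psi,b]$ be the class modulo $I$ of $W\mapsto\psi(Wb-W0)$. It is linear in $\psi$. If $\psi$ is a nonzero multiple of an element of $\mathscr E$, then $[\psi,b]$ depends on $b$ only through $\psi b$. So $[\psi,b]=w_\psi(\psi b)$, where $w_\psi$ is defined on the bounded measurable real functions and $w_\psi(0)=0$.

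Consider a circuit with $r\ge3$ elements. Write its linear relation as $\psi_1+\dots+\psi_r=0$, where the $\psi_i$ are nonzero multiples of its elements. Any $r-1$ of the $\psi_i$ are independent. Hence any bounded measurable functions $s_i$ with $\sum_is_i=0$ have the form $s_i=\psi_ib$ for a single $b\in\mathscr V$, and so
$$\sum_{i=1}^rw_{\psi_i}(s_i)=0 .$$
For distinct $i,j,l$ this gives $w_{\psi_i}(s)=-w_{\psi_l}(-s)=w_{\psi_j}(s)$. Thus the $w_{\psi_i}$ coincide. Using the arguments $s$, $t$ and $-s-t$, we see that they are additive.

Splitting $\mathscr E$ into $\{\pm\phi_0\}$ and its complement shows that $\phi_0$ lies in a circuit with at least three elements. Therefore $w:=w_{\phi_0}$ is additive, and
$$H:=\{\psi\in\operatorname{span}\mathscr E:\ [\psi,b]=w(\psi b)\text{ for all }b\in\mathscr V\}$$
is a vector space over $\mathbb Q$ containing $\phi_0$.

Let $\mathscr E_1$ be the set of elements of $\mathscr E$ which have a nonzero multiple in $H$. A circuit which meets $\mathscr E_1$ is contained in it. This is obvious for circuits $\{\pm\phi\}$. For larger circuits, scale the relation so that one of its terms is in $H$, and use the preceding paragraph on circuits. Since $X$ is linked, $\mathscr E_1=\mathscr E$, and so $H$ is dense in $\operatorname{span}\mathscr E$.

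Under the hypothesis of the lemma, $\sum_i[\psi_i,b_i]=w(\sum_i\psi_ib_i)=0$. Thus $W\mapsto\sum_i\psi_i(Wb_i-W0)$ is a finite combination of the generators of $I$. We put into $\Phi$ and $Q$ all the elements which occur in this identity. □

**Lemma 3.7.** *Assume that $X$ is linked. Let $T$ be strict, let $f$ be a convex test and let $\varepsilon>0$. Then there are a strict family $T'$ with $d(T,T')<\varepsilon$, an affine test $g_0$, and elementary tests $D_1,\dots,D_M$ such that:*

(1) *the $D_j$ are carried by pairwise disjoint segments in $\operatorname{int}K$, on each of which $T'$ is affine;*

(2) *the function $F:=g_0+\sum_j|D_j|$ satisfies $F\ge f$ on $\mathscr N$, and $F(T'(\omega))\le f(T'(\omega))+\varepsilon$ for all $\omega\in\Omega$.*

*Proof.* **Step 1: finitely many relations.** Take $\phi_0$ and $H$ from Lemma 3.6. By approximation we may assume that $f=\max_{1\le i\le m}\Psi_i$, where
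$$\Psi_i(B)=c_i+\sum_{j=1}^k\psi_{ij}(Bx_j),\qquad\psi_{ij}\in H,\qquad\sum_{j=1}^k\psi_{ij}=0,$$
and $x_1,\dots,x_k$, $k\geq2$, are distinct interior points of $K$. Choose a finite-dimensional subspace $V$ containing them, with $\dim V\ge\min\{3,\dim X\}$. Take $\gamma$ and $a_1,\dots,a_J$ from Lemma 3.5, applied with $\varepsilon/2$. Choose $b_0,\dots,b_m\in\mathscr V$ such that
$$\phi_0b_i=\sum_{j=1}^k\psi_{ij}a_j\quad(1\le i\le m),\qquad\phi_0b_0=\max_{1\le i\le m}(c_i+\phi_0b_i).\tag{3.3}$$

By finitely many applications of Lemma 3.6, there are finite sets $\Phi$ and $Q$ such that each $\Phi$-compatible $W:Q\to X$ satisfies
$$\psi_{ij}\big(W(n\cdot a)-W0\big)=\sum_{l=1}^Jn_l\,\psi_{ij}(Wa_l-W0)\qquad(n\in\mathbb Z^J,\ \|n\|_\infty\le2),\tag{3.4}$$
$$\phi_0(Wb_i-W0)=\sum_{j=1}^k\psi_{ij}(Wa_j-W0)\qquad(1\le i\le m).\tag{3.5}$$
Enlarging these sets, we also arrange that $b_0\in Q$ and that all the $\psi_{ij}$ lie in $\operatorname{span}\Phi$.

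**Step 2: a periodic graph.** Let $\mathbb L$ be the lattice generated by a basis of unit vectors of $V$. Two lattice points are *neighbors* if they differ by a basis vector. Form a graph with vertex set $\mathbb L\times Q$ and two kinds of labeled edges.

- If $(z,b)\ne(z',b')$ and $z,z'$ are equal or neighbors, then for each $\phi\in\Phi$ these two vertices are joined by an *ordinary edge* with label $\phi$.
- For each $z$ and each $i=1,\dots,m$, there is an *output edge* with label $\phi_0$ from $(z,b_i)$ to $(z,b_0)$. It may be a loop.

Orient the ordinary edges periodically. The quotient graph by $\mathbb L$ is finite. By general position in the torus $V/\mathbb L$, we can draw the graph periodically in $V$, with distinct vertices and polygonal edges. If $\dim V\ge3$, we can do this without crossings. If $\dim V=2$, so that $V=X$, we can arrange that there are only finitely many transversal double crossings per period, away from vertices and bends.

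In the planar case we modify each crossing, periodically, as follows. Let the crossing edges be $e$ and $e'$, and let $\phi'$ be the label of $e'$. Take a short piece $[p,q]$ of $e$ around the crossing, and nearby points $y_1,y_2$ of $e'$ on opposite sides of it. Replace $[p,q]$ by the two paths $py_1q$ and $py_2q$, and subdivide $e'$ at $y_1$ and $y_2$. Label the two paths by $\phi_1,\phi_2\in\mathscr E$, chosen so that $\phi',\phi_1,\phi_2$ are pairwise independent. This is possible because $\mathscr E$ contains a circuit with three elements.

In both cases the drawing now consists of oriented labeled segments, called *bars*, which meet only at their endpoints, called *joints*. Each edge has its own *last bar*. Up to translation by $\mathbb L$ there are only finitely many bars. From now on, $C$ denotes various constants which depend only on the data chosen so far.

**Step 3: inserting the graph into the family.** Let $\kappa>0$, and take $T_1,\Gamma,\lambda$ from Lemma 3.5. Let $N$ be a large integer and put $s:=1/(N\kappa)$. Let $Z\subset\mathbb L$ be the set of corners of the closed lattice cells which meet $s^{-1}\Gamma$. It is finite, and any two of its points are joined by a chain of neighbors in $Z$.

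Keep the vertices in $Z\times Q$ and the edges between them, and multiply their drawing by $s$. This gives a compact set $G$ within distance $Cs$ of $\Gamma$. For large $N$, the set $G$ lies in $\operatorname{int}K$ and in the domain of $\lambda$. Moreover,
$$n(z):=\lfloor N\lambda(sz)\rfloor\in\mathbb Z^J$$
is then defined, coordinatewise, for all lattice points within any distance of $Z$ prescribed in advance. Since $N\kappa s=1$, we have $\|n(z)-n(z')\|_\infty\le1$ for neighbors $z,z'$.

Define $\beta:G\to\mathscr V$ as follows. At the vertex $(z,b)$ its value is
$$\frac{n(z)\cdot a+b}{N}.$$
At the intermediate joints of an edge $e$, its value is the value $\beta_e$ at the initial vertex of $e$. The only exceptions are the joints $y_1,y_2$ of a planar crossing, where $\beta$ is determined by
$$\phi_r\beta(y_r)=\phi_r\beta_e,\qquad\phi'\beta(y_r)=\phi'\beta_{e'}\qquad(r=1,2).$$
These formulas make sense even if one of the two crossing edges was discarded. Extend $\beta$ affinely to each bar.

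Put $h:=\beta-T_1$ on $G$. Its values lie in a finite-dimensional subspace of $\mathscr V$ which is independent of $\kappa$ and $N$. This is the span of $Q$ or, in the planar case, the span of the images of $Q$ under all linear operators on $X$. If $x\in G$ and $\|x-sz\|\le Cs$, then $\|N\lambda(x)-n(z)\|_\infty\le C+1$. Consequently,
$$\sup_G\|h\|\le C/N.$$

Each bar has length at least $s/C$, and the increment of $\beta$ along it is at most $C/N$ in norm. Since $T_1$ is $C\kappa$-Lipschitz on each bar, so is $h$. By periodicity, disjoint bars are at distance at least $s/C$. Also, points $x,y$ of two different bars with a common joint $p$ satisfy $\|x-p\|+\|y-p\|\le C\|x-y\|$. It follows that $h$ is $C\kappa$-Lipschitz on all of $G$.

Apply McShane's extension theorem, followed by truncation, to each coordinate of $h$. This extends $h$ to $K$ with $\operatorname{Lip}h\le C\kappa$ and $\sup_K\|h\|\le C/N$. Now fix $\kappa$ so that $C\kappa<\gamma/2$. For all large $N$, the mapping
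$$T':=T_1+h$$
is a strict family with $d(T,T')<\varepsilon$, and $T'=\beta$ on $G$.

**Step 4: a linear identity.** The *test of a bar* $[p,q]$ with label $\phi$ is $D(B):=\phi(Bq-Bp)$. Call a bar *idle* in either of two cases:

- it is not the last bar of its edge;
- it is the last bar of an ordinary edge, with label $\phi$, and $\phi\beta$ is the same function on $\Omega$ at both ends of this edge.

By the definition of $\beta$, the tests of the idle bars vanish at every $T'(\omega)$.

Let $B$ be any mapping of the set of joints into $X$ at which the tests of all idle bars vanish. At a planar crossing, both $\phi_1$ and $\phi_2$ vanish at $Bq-Bp$, so $Bq=Bp$. Hence, in every dimension, the increment of $\phi B$ along an edge with label $\phi$ equals the test of its last bar. Write $W_zb$ for the value of $B$ at the vertex $(z,b)$. Then each $W_z$ is $\Phi$-compatible.

Let $\psi$ be one of the $\psi_{ij}$, let $z,z'\in Z$ be neighbors, and put $n:=n(z')-n(z)$. For $b\in\{0,a_1,\dots,a_J\}$, the mapping $\beta$ has the same value at $(z',b)$ and at $(z,n\cdot a+b)$. Since $\psi\in\operatorname{span}\Phi$, we get
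$$\psi(W_{z'}b)=\psi\big(W_z(n\cdot a+b)\big).$$
By (3.4), the numbers $\delta_l:=\psi(W_za_l-W_z0)$ are therefore independent of $z\in Z$, and $\psi(W_{z'}0-W_z0)=\sum_ln_l\delta_l$.

Let $z_j\in Z$ be a corner of a cell containing $x_j/s$. For large $N$ we have $n(z_j)=Ne_j$. Summing along a chain of neighbors from $z_1$ to $z_j$ gives
$$\psi(W_{z_j}0-W_{z_1}0)=N\psi(W_{z_1}a_j-W_{z_1}a_1).$$
Take $\psi=\psi_{ij}$ and sum over $j$. Using $\sum_j\psi_{ij}=0$ and (3.5), we obtain
$$\sum_{j=1}^k\psi_{ij}(W_{z_j}0)=N\phi_0(W_{z_1}b_i-W_{z_1}0).\tag{3.6}$$

Now let $B$ be arbitrary, and keep the notation $W_zb$. Define
$$\Psi_i'(B):=c_i+\sum_j\psi_{ij}(W_{z_j}0),\qquad g_*(B):=N\phi_0(W_{z_1}b_0-W_{z_1}0),\qquad E_i:=ND_i^{\rm out}-c_i,$$
where $D_i^{\rm out}$ is the test of the last bar of the $i$-th output edge at $z_1$. The expression $\Psi_i'-g_*+E_i$ is linear in the values of $B$ at the joints. By (3.6), it vanishes on the common kernel of the finitely many tests of idle bars, so it is a linear combination of them. Hence there is a number $A>0$ such that, for every $i$,
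$$\Psi_i'\le F_0:=g_*+\sum_{l=1}^m(|E_l|-E_l)+A\sum_{D\text{ idle}}|D| .$$

At $B=T'(\omega)$, (3.3) gives
$$E_i=\phi_0(b_0-b_i)(\omega)-c_i\ge0,\qquad g_*=\phi_0b_0(\omega)=f(T_1(\omega)).$$
Thus $F_0(T'(\omega))=f(T_1(\omega))$, whatever the size of $A$.

We have $|\Psi_i-\Psi_i'|\le Cs$ on $\mathscr N$ and $d(T_1,T')\le C/N$. Fix $N$ so large that $F_0+\varepsilon/4\ge f$ on $\mathscr N$ and $F_0(T'(\omega))\le f(T'(\omega))+\varepsilon/4$ for all $\omega$. The tests under the absolute value signs in $F_0$ are elementary and are carried by different bars. Shorten these bars so that they become disjoint, changing the sum of the absolute values by at most $\varepsilon/4$ on $\mathscr N$. Adding $\varepsilon/2$ to the resulting function gives the required $F$. □

## 4. Proofs of the main results

**Proof of Theorem 2.1.** Let $f$ be a convex test and let $\varepsilon>0$. Denote by $\mathscr U(f,\varepsilon)$ the set of all $T\in\mathscr N_\Omega$ for which there is an affine test $g$ such that
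$$g\ge f\ \text{ on }\mathscr N,\qquad g(\widetilde T)<\int_\Omega f(T(\omega))\,d\mu+\varepsilon.\tag{4.1}$$
This set is open because tests are Lipschitz.

To prove that it is dense, take a strict family $T$. Lemma 3.7 provides a family $T'$, arbitrarily close to $T$, and a function $F=g_0+\sum_j|D_j|\ge f$ with $F(T'(\omega))\le f(T'(\omega))+\varepsilon/3$. Apply Lemma 3.4 to $D_1,\dots,D_M$ in turn. At each step, use a neighborhood which misses the other segments and a perturbation small enough to preserve the strict inequalities already obtained. We get a family $T''$, arbitrarily close to $T'$, and affine tests $g_j\ge|D_j|$, such that $g:=g_0+\sum_{j=1}^Mg_j\ge f$ satisfies
$$g(\widetilde{T''})<\int F(T'(\omega))\,d\mu+\frac\varepsilon3\le\int f(T'(\omega))\,d\mu+\frac{2\varepsilon}3<\int f(T''(\omega))\,d\mu+\varepsilon .$$
Hence $\mathscr U(f,\varepsilon)$ is dense.

Choose a dense sequence $(y_n)$ in $K$ and a sequence $(\phi_m)$ in $\mathscr E$ which separates the points of $X$. For the latter, take an extreme norming functional for each element of a countable dense subset of $X$. Consider the compact convex metrizable set
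$$\Sigma:=\prod_{m,n}\big[-\|y_n-x_0\|,\ \|y_n-x_0\|\big]$$
and the continuous injection $\Theta:\mathscr P\to\Sigma$ given by $\Theta A:=(\phi_m(Ay_n))_{m,n}$. By the Lusin–Souslin theorem, $\Theta$ is a Borel isomorphism onto a Borel subset of $\Sigma$.

Let $\mathscr C$ be the countable set of finite maxima of rational affine functions of finitely many coordinates on $\Sigma$. It is uniformly dense among the continuous convex functions on $\Sigma$. For $u\in\mathscr C$, the function $f_u(B):=u(\Theta B^\circ)$ is a convex test. Set
$$\mathscr F:=\bigcap_{u\in\mathscr C}\ \bigcap_{q=1}^\infty\mathscr U(f_u,1/q).$$

Let $T\in\mathscr F$, and let $S$ be a family on a probability space $(\Omega',\mathscr A',\mu')$ with $\widetilde S=\widetilde T$. For every affine test $g\ge f_u$,
$$\int f_u(S(\omega'))\,d\mu'\le g(\widetilde S)=g(\widetilde T).$$
By (4.1) and the density of $\mathscr C$, it follows that
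$$\int u\circ\Theta\,d\Lambda_S\le\int u\circ\Theta\,d\Lambda_T\tag{4.2}$$
for every continuous convex function $u$ on $\Sigma$.

We use the dilation theorem of Cartier and Strassen [9, Theorem 2]. Let $\alpha,\alpha'$ be Borel probability measures on a metrizable compact convex subset of a locally convex space, and suppose that $\int u\,d\alpha\le\int u\,d\alpha'$ for all continuous convex $u$. The theorem states that there is a Markov kernel $(k_y)$ such that $\alpha'=\int k_y\,d\alpha(y)$ and $k_y$ has barycenter $y$.

Apply this to the images of $\Lambda_S$ and $\Lambda_T$ under $\Theta$, and pull the resulting coupling back to $\mathscr P\times\mathscr P$. We obtain $\xi$ and $\zeta$, with distributions $\Lambda_S$ and $\Lambda_T$, such that
$$\phi_m(\xi y_n)=\mathbb E\big(\phi_m(\zeta y_n)\mid\xi\big)\quad\text{almost surely, for all }m,n.$$
The $\phi_m$ separate points, the $y_n$ are dense, and all the mappings are nonexpansive. Hence $\xi x=\mathbb E(\zeta x\mid\xi)$ almost surely for each $x\in K$. This proves (1).

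If also $S\in\mathscr F$, then equality holds in (4.2). Differences of continuous convex functions are dense in $C(\Sigma)$ by the Stone–Weierstrass theorem. So $\Lambda_S$ and $\Lambda_T$ have the same image under $\Theta$, and $\Lambda_S=\Lambda_T$. This proves (2). □

**Proof of Theorem 2.2.** Let $T\in\mathscr N_\Omega^{(x_0)}$ and $0<t<1$. The family $T_t:=(1-t)T+tx_0$ is strict and belongs to $\mathscr N_\Omega^{(x_0)}$. If $T'\in\mathscr U(f,\varepsilon)$ is close enough to $T_t$, then
$$T''x:=T'x-T'x_0+T_tx_0$$
defines a family in $\mathscr N_\Omega^{(x_0)}$ with $d(T'',T_t)\le2d(T',T_t)$. It lies in $\mathscr U(f,\varepsilon)$ because tests are invariant under translations. Hence $\mathscr U(f,\varepsilon)\cap\mathscr N_\Omega^{(x_0)}$ is open and dense in $\mathscr N_\Omega^{(x_0)}$.

For families in this space, $T(\omega)=T(\omega)^\circ+x_0$ almost everywhere. The last assertion therefore follows from Theorem 2.1(2). □

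**Proof of Corollary 2.3.** Apply Theorem 2.1 to $\Omega=\{1,\dots,m\}$ with the weights $\mu_j$, and to the family $S=(B_1,\dots,B_n)$ with the weights $\nu_l$. The event $\{\xi=B_l^\circ\}$ has positive probability, and $\zeta$ almost surely takes one of the values $T_j^\circ$. Conditioning on this event shows that $B_l^\circ$ is a convex combination of $T_1^\circ,\dots,T_m^\circ$. □

**Proof of Theorem 2.4.** Proposition 1.1 and Theorem 2.1 show that (a) implies (b). Taking two points of equal mass shows that (b) implies (c).

Suppose that (a) fails. We may assume that $x_0=0$ and that $K$ contains the ball of radius $r>0$ about $0$. We decompose each bounded mapping $A:K\to X$ as $A=A'+A''$. If $X=X_1\oplus_\infty X_2$ with nonzero summands, let $A'$ and $A''$ be the two components of $A$. If $X=\mathbb R$, let
$$A'x:=A(\min\{x,0\}),\qquad A''x:=A(\max\{x,0\})-A0 .$$
In both cases $A\mapsto A'$ and $A\mapsto A''$ are complementary bounded linear projections, and $A'+B''$ is nonexpansive whenever $A$ and $B$ are. Thus
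$$\iota(A,B):=(A'+B'',\ B'+A'')$$
is a continuous involution which preserves the sum $A+B$.

Let $U$ be the set of pairs $(A,B)\in\mathscr N\times\mathscr N$ such that $A$, $B$ and both components of $\iota(A,B)$ have supremum norm less than $r$, and neither $(A-B)'$ nor $(A-B)''$ is constant. This set is open, and $\iota$ maps it homeomorphically onto itself. It is also nonempty: take $B=0$ and $Ax=\min\{\|x\|,1\}v$, where $v\neq0$ is small and, in the first case, has two nonzero components.

Let $\mathscr G\subset\mathscr N\times\mathscr N$ be residual. By Baire's theorem there is a pair $(A,B)\in U\cap\mathscr G$ with $\iota(A,B)\in\mathscr G$. These two pairs have the same sum. However, $A'+B''$ differs from $A$ by $(B-A)''$ and from $B$ by $(A-B)'$, and neither difference is constant. Hence (c) fails. □

**Remark 4.1.** In infinite dimensions we have obtained only a sufficient condition. The network in Lemma 3.7 relies on exact finite linear relations among elements of $\mathscr E$, and an infinite-dimensional space may have only approximate ones. We do not know whether Theorem 2.1 holds in every separable infinite-dimensional Banach space whose dual is not the $\ell_1$-sum of two nonzero closed subspaces.
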